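\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\co}{co}
\newcommand{\hd}{\underline{d}}
\newcommand{\R}{\mathbb{R}}

\title{Accelerated hypodifferential descent beyond Lipschitzian approximations
and its optimal rates of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolgopolik proved that a nonsmooth convex function can be minimized at the rate $\mathcal{O}(1/N^2)$ if it has a
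consistent hypodifferential that is a Lipschitzian approximation, and asked whether this property is equivalent to
the Lipschitz continuity of the hypodifferential. We extend his theorem to a strictly weaker condition that covers
both properties. In particular, the rate $\mathcal{O}(1/N^2)$ persists for a class of hypodifferentials whose order of
accuracy is only $4/3$, and this threshold is sharp. For consistent $K$-Lipschitz continuous hypodifferentials we show
that the best error attainable with $N$ oracle calls, starting at distance $R$ from a solution, is
$K(R + R^{5/3}) N^{-3/2} + K R^2 N^{-2}$, up to absolute constants. The lower bound holds for all randomized methods in
large dimension. Hence the two Lipschitz properties are not equivalent, and they lead to different complexities.
\end{abstract}

\section{Introduction}

Hypodifferentials go back to the work of Demyanov on codifferentials (see \cite{DemyanovRubinov}). A hypodifferential of
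a convex function $f$ at a point $y$ is a family of affine functions whose maximum $M_y$ serves as a model of $f$ near
$y$. It is called consistent if $M_y \le f$. Unlike the subdifferential, it can depend on $y$ in a Lipschitz continuous
way even when $f$ is nonsmooth.

In \cite{Dolgopolik}, Dolgopolik studied two nonsmooth counterparts of the Lipschitz continuity of the gradient. The
first is the \textit{Lipschitzian approximation} property $|f(x) - M_y(x)| \le \frac{L}{2} \| x - y \|^2$. The second is
the \textit{Lipschitz continuity} of the hypodifferential in the Pompeiu--Hausdorff metric. For consistent
hypodifferentials with the first property he obtained an accelerated method with error $\mathcal{O}(1/N^2)$ after $N$
oracle calls \cite[Section~4.2]{Dolgopolik}, improving the rate $\mathcal{O}(1/N)$ from \cite{Dolgopolik2020}. Whether
the two properties are equivalent was left open \cite[Section~3.4]{Dolgopolik}, and no rate was given under the second.

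Related accelerated methods, such as those for minimax problems \cite[Section~2.3]{NesterovBook} and for compositions
\cite{DrusvyatskiyPaquette}, also rest on a quadratic bound for the error of the model. So does the recent analysis of
hypodifferential descent for strongly convex max-functions \cite{Abbasov}. Larger errors are treated by the theory of
inexact oracles and models \cite{Devolder,NesterovUniversal,Stonyakin,ZollGrimmer}, in which an error of order
$\| x - y \|^p$, $1 \le p \le 2$, gives the rate $N^{-(3p - 2)/2}$. For a Lipschitz continuous hypodifferential the error
is in general only of order $p = 1$. This theory then yields $\mathcal{O}(1/\sqrt{N})$, the rate of the subgradient
method, and we know of no better published estimate.

This paper has two aims. The first is to weaken the hypothesis of Dolgopolik's theorem. We introduce
\textit{$(L, K, \omega)$-approximations}, where $\omega$ is a modulus, and construct a method whose error for any
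consistent approximation of this kind is at most an absolute constant times
\begin{equation} \label{eq:GeneralRate}
  E_N = \frac{L R^2}{N^2}
  + \min_{n \in \{ 1, \ldots, N \}} \Big( n \, \omega(\rho_N) + \frac{K R \rho_N}{\sqrt{n}} \Big),
  \qquad \rho_N = \frac{R}{N^{3/2}}.
\end{equation}
Here $R$ bounds the distance from the starting point to a solution. The case $\omega = 0$ is the setting of
\cite{Dolgopolik}. For $K = 0$ and $\omega(t) = t^{4/3}$ the rate is still $\mathcal{O}(1/N^2)$, whereas the theory of
inexact models gives $\mathcal{O}(1/N)$. If the hypodifferential is Lipschitz continuous with constant $K_0$ in its
scalar component and $K_1$ in its vector component, then \eqref{eq:GeneralRate} leads to the rate
\begin{equation} \label{eq:LipschitzRate}
  \mathcal{E}_N = \frac{K_0 R + K_0^{1/3} K_1^{2/3} R^{5/3}}{N^{3/2}} + \frac{K_1 R^2}{N^2}.
\end{equation}

The second aim is to prove optimality. We show that no method, even a randomized one, improves on
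\eqref{eq:LipschitzRate} by more than an absolute constant, for any values of $K_0$, $K_1$, $R$, and $N$. The same holds
for \eqref{eq:GeneralRate} with $K = 0$ and any $\omega$. This answers the question from \cite{Dolgopolik} in the
negative, and shows that the gap between the two properties cannot be closed by any processing of the answers of the
oracle.

Several of our tools are borrowed. The outer loop of the method is the contracting proximal scheme of Doikov and
Nesterov \cite{DoikovNesterov}. The inner loop uses the steps of Auslender and Teboulle \cite{AuslenderTeboulle}, with
two proximal centres as in accelerated gradient sliding \cite{LanOuyang}. Linearizing $f$ at the averaged point and
treating the available information as a prediction of this linearization is an idea from Cutkosky's optimistic
online-to-batch conversion \cite{Cutkosky}. The length scale $R N^{-3/2}$ is familiar from acceleration with a ball
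optimization oracle \cite{Carmon}. The lower bounds build on the max-type functions of Nemirovski and Yudin
\cite{NemirovskiYudin}, their local smoothing \cite{GuzmanNemirovski}, and random rotations \cite{WoodworthSrebro}. The
main new ingredient there is a way to hide an affine piece, in a Lipschitz continuous manner, inside a rotation
invariant family of minorants.

Section~\ref{sect:Prelim} fixes the terminology. The new condition and examples are given in
Section~\ref{sect:Approx}. The method is analysed in Subsection~\ref{subsect:Method}. The components of the hard
instances are built in Subsection~\ref{subsect:Blocks}, and the lower bounds are proved in
Subsection~\ref{subsect:Lower}.

\section{Preliminaries}
\label{sect:Prelim}

Throughout the paper $X$ is a real Hilbert space, $f \colon X \to \R$ is a continuous convex function, and
$Q \subseteq X$ is a nonempty closed convex set. We write $\mathbb{B}_R = \{ x \in X \mid \| x \| \le R \}$ and
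$t_+ = \max\{ t, 0 \}$.

By \cite[Section~3.1]{Dolgopolik}, a closed bounded convex set $\hd f(y) \subset \R \times X$ is a
\textit{hypodifferential} of $f$ at $y$ if and only if $a \le 0$ for all $(a, v) \in \hd f(y)$ and
$\{ v \mid (0, v) \in \hd f(y) \} = \partial f(y)$. The reader may take this as the definition. The corresponding model is
\[
  M_y(z) = f(y) + \max_{(a, v) \in \hd f(y)} \big( a + \langle v, z - y \rangle \big), \qquad z \in X.
\]
A hypodifferential map $\hd f$ is \textit{consistent} on $Q$ if $M_y \le f$ on $X$ for all $y \in Q$. It is a
\textit{Lipschitzian approximation} on $Q$ with constant $L$ if $|f(x) - M_y(x)| \le \frac{L}{2} \| x - y \|^2$ for all
$x, y \in Q$.

\begin{remark} \label{rmrk:Criterion}
If every element $(a, v)$ of a closed bounded convex set $H$ defines a minorant $f(y) + a + \langle v, \cdot - y \rangle$
of $f$, then $a \le 0$ on $H$, and $a = 0$ implies $v \in \partial f(y)$. Such a set is therefore a consistent
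hypodifferential at $y$ as soon as it contains $\{ 0 \} \times \partial f(y)$.
\end{remark}

The two components of a hypodifferential scale differently, so we keep their Lipschitz constants apart.

\begin{definition}
The map $\hd f$ is \textit{$(K_0, K_1)$-Lipschitz} on $Q$ if for all $x, y \in Q$ and $(a, v) \in \hd f(x)$ there is
$(a', v') \in \hd f(y)$ with $|a - a'| \le K_0 \| x - y \|$ and $\| v - v' \| \le K_1 \| x - y \|$.
\end{definition}

Let $\R \times X$ carry the norm $|a| + \| v \|$. A map that is $K$-Lipschitz continuous in the Pompeiu--Hausdorff
metric is $(K, K)$-Lipschitz, since the distance to a weakly compact set is attained. Conversely, a
$(K/2, K/2)$-Lipschitz map is $K$-Lipschitz continuous in this metric. Thus the notion used in \cite{Dolgopolik} is the
case $K_0 = K_1$, up to a factor of two.

\section{Approximation properties of hypodifferentials}
\label{sect:Approx}

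\subsection{A common generalization of the two Lipschitz properties}

By a \textit{modulus} we mean a nondecreasing function $\omega \colon [0, +\infty) \to [0, +\infty)$ such that
$\omega(t)/t^2$ is nonincreasing for $t > 0$. Examples are $\omega(t) = c t^p$ with $c \ge 0$ and $0 < p \le 2$. Every
modulus satisfies
\begin{equation} \label{eq:Modulus}
  \omega(\rho) \min\{ 1, t^2/\rho^2 \} \le \omega(t) \le \omega(\rho) (1 + t^2/\rho^2)
  \qquad \forall t \ge 0, \ \rho > 0.
\end{equation}

\begin{definition} \label{def:Approx}
Let $L, K \ge 0$ and let $\omega$ be a modulus. The map $\hd f$ is an \textit{$(L, K, \omega)$-approximation} of $f$ on
$Q$ if for all $x, y, z \in Q$ and $\alpha \in (0, 1]$ one has
\begin{equation} \label{eq:Approx}
  f(x') \le (1 - \alpha) f(x) + \alpha M_y(z) + \frac{L}{2} r^2 + \alpha \big( \omega(r) + K r \| z - y \| \big),
\end{equation}
where $x' = (1 - \alpha) x + \alpha z$ and $r = \| x' - y \|$.
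\end{definition}

The last term in \eqref{eq:Approx} may be much larger than $r^2$, but it comes with the factor $\alpha$. This factor is
lost if one only estimates $f(x') - M_y(x')$.

\begin{proposition} \label{prp:Approx}
Let $\hd f$ be consistent on $Q$.
\begin{enumerate}
\item If $\hd f$ is a Lipschitzian approximation on $Q$ with constant $L$, then it is an $(L, 0, 0)$-approximation.
Conversely, an $(L, K, 0)$-approximation is a Lipschitzian approximation with constant $L + 2K$.

\item If $\hd f$ is $(K_0, K_1)$-Lipschitz on $Q$, then it is a $(0, K_1, \omega)$-approximation with
$\omega(t) = K_0 t$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Part 1.} Convexity of $M_y$ and consistency give $M_y(x') \le (1 - \alpha) f(x) + \alpha M_y(z)$, and by
assumption $f(x') \le M_y(x') + L r^2/2$. For the converse put $\alpha = 1$ in \eqref{eq:Approx}.

\textbf{Part 2.} Take $g \in \partial f(x')$ and let $\ell = f(x') + \langle g, \cdot - x' \rangle$. As $\ell$ is an
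affine minorant of $f$,
\[
  f(x') = (1 - \alpha) \ell(x) + \alpha \ell(z) \le (1 - \alpha) f(x) + \alpha \ell(z).
\]
Since $(0, g) \in \hd f(x')$, there is $(a, v) \in \hd f(y)$ with $|a| \le K_0 r$ and $\| g - v \| \le K_1 r$. Using
$\ell(y) \le f(y)$, we get
\[
  \ell(z) \le f(y) + \langle g, z - y \rangle
  \le f(y) + a + \langle v, z - y \rangle + K_0 r + K_1 r \| z - y \|.
\]
The sum of the first three terms on the right is at most $M_y(z)$.
\end{proof}

Inequality \eqref{eq:Approx} is additive in $(f, M_y, L, K, \omega)$. It therefore also covers sums in which one summand
has a consistent Lipschitzian approximation and the other has a consistent Lipschitz continuous hypodifferential.

\subsection{Examples}

\begin{example}[Maximum with inexact gaps] \label{ex:Max}
Let $f = \max_{i \in I} f_i$, where $I$ is finite and the convex functions $f_i$ have $L$-Lipschitz gradients and are
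$G$-Lipschitz on $Q$. Suppose that the gaps $s_i = f - f_i$ are known only through estimates $\widetilde{s}_i$ with
$s_i \le \widetilde{s}_i \le s_i + c s_i^p$, where $0 < p \le 2$. By Remark~\ref{rmrk:Criterion},
\[
  \hd f(y) = \co\{ (-\widetilde{s}_i(y), \nabla f_i(y)) \mid i \in I \}
\]
is a consistent hypodifferential. It is an $(L, 0, \omega)$-approximation with $\omega(t) = c (2Gt)^p$. Indeed, choose $i$
with $s_i(x') = 0$, so that $s_i(y) \le 2Gr$. The linearization $\ell$ of $f_i$ at $y$ satisfies
$f(x') \le \ell(x') + L r^2/2$, $\ell(x) \le f(x)$, and $\ell(z) \le M_y(z) + c (2Gr)^p$, which gives \eqref{eq:Approx}.

For $f(x) = \max\{ x, -x \}$ on $\R$ and $\widetilde{s}_i = s_i + s_i^p$ one finds
$f(t) - M_{-t}(t) = \min\{ 2t, (2t)^p \}$ for $t > 0$. So for $p < 2$ this map is not a Lipschitzian approximation in any
neighbourhood of zero.
\end{example}

\begin{example}[Neither property implies the other]
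For $p = 1$ the last map is $\hd f(x) = \co\{ (2x - 2|x|, 1), (-2x - 2|x|, -1) \}$. It is consistent and
$(4, 0)$-Lipschitz, but it is not a Lipschitzian approximation. Conversely, let $f(x) = x^2/2$,
$\hd f(x) = \{ (0, x) \}$ for $x \ne 0$, and $\hd f(0) = \co\{ (0, 0), (-1, 1) \}$. This is a consistent Lipschitzian
approximation that is discontinuous at zero.
\end{example}

\section{Optimal rates in nonsmooth convex optimization}

From now on $f$ attains its minimum $f_*$ on $Q$ at a point $x_*$. An \textit{oracle call} at $y$ returns $f(y)$ and the
whole set $\hd f(y)$.

\subsection{Two-level accelerated hypodifferential descent}
\label{subsect:Method}

The error $K r \| z - y \|$ in \eqref{eq:Approx} is large when the model is used far from $y$. We therefore apply an
accelerated method not to $f$ itself, but to its compositions with homotheties of decreasing ratio. Put
\[
  A_k = \frac{k(k + 1)}{2}, \quad B_k = \sum_{i = 1}^k A_i = \frac{k(k + 1)(k + 2)}{6}, \quad
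  \alpha_k = \frac{3}{k + 2}, \quad \tau_k = \frac{2}{k + 1}.
\]
The method is stated in Algorithm~\ref{alg:Main}. It makes $nm$ oracle calls, all at points of $Q$. As in
\cite{Dolgopolik}, each call is followed by one minimization over $Q$ of a max-type model plus an isotropic quadratic.

\begin{algorithm}[ht]
\caption{Two-level accelerated hypodifferential descent.} \label{alg:Main}

\textbf{Initialisation.} Choose $x_0 \in Q$, integers $n, m \ge 1$, and $\beta > 0$. Put $z_0 = x_0$, $j = 1$, and
$\beta_k = \beta (1 + k/m)$ for $k = 0, \ldots, m$.

\textbf{Step 1.} Put $T w = (1 - \tau_j) x_{j - 1} + \tau_j w$ and $w_0 = \overline{w}_0 = z_{j - 1}$.

\textbf{Step 2.} For $k = 1, \ldots, m$ put $\widehat{w}_k = (1 - \alpha_k) \overline{w}_{k - 1} + \alpha_k w_{k - 1}$,
call the oracle at $y_k = T \widehat{w}_k$, find the solution $w_k$ of
\[
  \min_{w \in Q} \enspace \frac{A_j A_k}{B_m} M_{y_k}(T w) + \frac{\beta}{2m} \| w - w_0 \|^2
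  + \frac{\beta_{k - 1}}{2} \| w - w_{k - 1} \|^2,
\]
and put $\overline{w}_k = (1 - \alpha_k) \overline{w}_{k - 1} + \alpha_k w_k$.

\textbf{Step 3.} Put $x_j = T \overline{w}_m$ and $z_j = w_m$. If $j = n$, return $x_n$. Otherwise increase $j$ by one
and go to \textbf{Step 1}.
\end{algorithm}

\begin{theorem} \label{thm:Upper}
Let $\hd f$ be a consistent $(L, K, \omega)$-approximation of $f$ on $Q$, where $L + K + \omega(1) > 0$. Let $\rho > 0$
and
\begin{equation} \label{eq:Beta}
  \beta = \frac{36 L}{m^2} + \frac{68 K}{m^{3/2}} + \frac{216 \, \omega(\rho)}{m^3 \rho^2}.
\end{equation}
Then the output of Algorithm~\ref{alg:Main} satisfies
\begin{equation} \label{eq:Upper}
  f(x_n) - f_* \le \frac{2 \beta \| x_0 - x_* \|^2}{n^2} + n \, \omega(\rho).
\end{equation}
In particular, let $N \ge 1$ and $R > 0$ with $\| x_0 - x_* \| \le R$ be given. Take $\rho = \rho_N$, let $n$ attain the
minimum in \eqref{eq:GeneralRate}, and put $m = \lfloor N/n \rfloor$. Then at most $N$ oracle calls are made and
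$f(x_n) - f_* \le 3500 \, E_N$.
\end{theorem}

\begin{proof}
In the first three parts of the proof the index $j$ is fixed. Write $\tau = \tau_j$, $\delta = \omega(\rho)$, and
\begin{gather*}
  \varphi_k(w) = \frac{A_j A_k}{B_m} M_{y_k}(T w), \\
  d_k = \| w_k - w_{k - 1} \|, \quad e_k = \| w_k - w_0 \|, \quad h_k = \| w_k - \widehat{w}_k \|.
\end{gather*}
Sums without limits run over $k = 1, \ldots, m$.

\textbf{Part 1.} Apply \eqref{eq:Approx} with $x = T \overline{w}_{k - 1}$, $y = y_k$, $z = T w_k$, and
$\alpha = \alpha_k$. Since $T$ is affine, $x' = T \overline{w}_k$, $r = \tau \alpha_k d_k$, and
$\| z - y \| = \tau h_k$. Multiply the inequality by $B_k$, bound $\omega(r)$ by \eqref{eq:Modulus}, and use
\[
  B_k \alpha_k = A_k, \quad B_k (1 - \alpha_k) = B_{k - 1}, \quad
  B_k \alpha_k^2 = A_k \alpha_k \le \frac{3m}{2}, \quad A_k \alpha_k^2 \le \frac{9}{2}.
\]
The result is
\begin{multline*}
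  B_k f(T \overline{w}_k) \le B_{k - 1} f(T \overline{w}_{k - 1}) + A_k M_{y_k}(T w_k) + A_k \delta
  \\
  + \tau^2 \Big( \frac{3 m L}{4} d_k^2 + \frac{9 \delta}{2 \rho^2} d_k^2 + \frac{3 m K}{2} d_k h_k \Big).
\end{multline*}
Sum over $k$ and multiply by $A_j / B_m$. As $B_0 = 0$, $A_j \tau^2 \le 2$, and $B_m \ge m^3/6$, we obtain
\begin{equation} \label{eq:Inner}
  A_j f(x_j) \le \sum \varphi_k(w_k) + A_j \delta + W,
\end{equation}
where
\[
  W = \Big( \frac{9L}{m^2} + \frac{54 \delta}{m^3 \rho^2} \Big) \sum d_k^2 + \frac{18 K}{m^2} \sum d_k h_k.
\]

\textbf{Part 2.} The function minimized in Step~2 is strongly convex with modulus $\beta/m + \beta_{k - 1} = \beta_k$.
Comparing its values at $w_k$ and $x_*$ gives
\begin{multline*}
  \varphi_k(w_k) + \frac{\beta}{2m} e_k^2 + \frac{\beta_{k - 1}}{2} d_k^2
  \le \varphi_k(x_*) + \frac{\beta}{2m} \| x_* - w_0 \|^2
  \\
  + \frac{\beta_{k - 1}}{2} \| x_* - w_{k - 1} \|^2 - \frac{\beta_k}{2} \| x_* - w_k \|^2.
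\end{multline*}
By consistency and convexity, $\sum \varphi_k(x_*) \le A_j f(T x_*) \le A_{j - 1} f(x_{j - 1}) + j f_*$. Since
$\beta_{k - 1} \ge \beta_0 = \beta$ and $\beta_m = 2 \beta$, summation yields
\begin{multline} \label{eq:Prox}
  \sum \varphi_k(w_k) + \frac{\beta}{2m} \sum e_k^2 + \frac{\beta}{2} \sum d_k^2
  \\
  \le A_{j - 1} f(x_{j - 1}) + j f_* + \beta \| x_* - z_{j - 1} \|^2 - \beta \| x_* - z_j \|^2.
\end{multline}

\textbf{Part 3.} We claim that
\begin{equation} \label{eq:Absorb}
  W \le \frac{\beta}{2m} \sum e_k^2 + \frac{\beta}{2} \sum d_k^2.
\end{equation}
For $k \ge 1$ one has $\overline{w}_k = B_k^{-1} \sum_{i = 1}^k A_i w_i$, and
$\sum_{k = i}^{\infty} B_k^{-1} = 3/(2 A_i)$. Convexity of the squared norm therefore gives
\[
  \sum \| \overline{w}_k - w_0 \|^2 \le \sum_{i = 1}^m A_i e_i^2 \sum_{k = i}^m \frac{1}{B_k} \le \frac{3}{2} \sum e_k^2.
\]
Furthermore, $\| \widehat{w}_k - w_0 \|^2 \le \| \overline{w}_{k - 1} - w_0 \|^2 + e_{k - 1}^2$ and
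$h_k^2 \le 2 e_k^2 + 2 \| \widehat{w}_k - w_0 \|^2$. Hence $\sum h_k^2 \le 7 \sum e_k^2$. By \eqref{eq:Beta} and the
inequality $68 > 18 \sqrt{14}$,
\[
  \frac{18 K}{m^2} d_k h_k \le \frac{\beta}{\sqrt{14 m}} d_k h_k \le \frac{\beta}{4} d_k^2 + \frac{\beta}{14 m} h_k^2,
  \qquad \frac{9L}{m^2} + \frac{54 \delta}{m^3 \rho^2} \le \frac{\beta}{4}.
\]
These estimates prove \eqref{eq:Absorb}.

\textbf{Part 4.} Put $\Psi_j = A_j (f(x_j) - f_*) + \beta \| x_* - z_j \|^2$. Inequalities
\eqref{eq:Inner}--\eqref{eq:Absorb} show that $\Psi_j \le \Psi_{j - 1} + A_j \delta$. Thus
$A_n (f(x_n) - f_*) \le \beta \| x_0 - x_* \|^2 + B_n \delta$, and \eqref{eq:Upper} follows from $A_n \ge n^2/2$ and
$B_n / A_n \le n$.

If $m = \lfloor N/n \rfloor$, then $N/2 \le nm \le N$. For $\rho = \rho_N$ the right-hand side of \eqref{eq:Upper} is then
at most
\[
  288 \frac{L R^2}{N^2} + 385 \frac{K R \rho_N}{\sqrt{n}} + 3457 \, n \, \omega(\rho_N) \le 3500 \, E_N. \qedhere
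\]
\end{proof}

\begin{corollary} \label{crlr:Rates}
Let $\hd f$ be consistent on $Q$ and $\| x_0 - x_* \| \le R$. With at most $N$ oracle calls, Algorithm~\ref{alg:Main}
attains the following errors, up to an absolute constant factor.
\begin{enumerate}
\item For an $(L, 0, \omega)$-approximation the error is $L R^2 N^{-2} + \omega(R N^{-3/2})$. This is
$\mathcal{O}(1/N^2)$ whenever $\omega(t) = \mathcal{O}(t^{4/3})$ as $t \to +0$.

\item For a $(K_0, K_1)$-Lipschitz map with $K_0 + K_1 > 0$ the error is the quantity $\mathcal{E}_N$ from
\eqref{eq:LipschitzRate}.
\end{enumerate}
In the first statement it is assumed that $L + \omega(1) > 0$.
\end{corollary}

\begin{proof}
For the first statement take $n = 1$. For the second, Proposition~\ref{prp:Approx} gives
$E_N = N^{-3/2} \min_n ( K_0 R n + K_1 R^2 / \sqrt{n} )$. If $K_1 = 0$, take $n = 1$, and if $K_0 = 0$, take $n = N$.
Otherwise let $\nu = (K_1 R / K_0)^{2/3}$, so that
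\begin{equation} \label{eq:Nu}
  K_0 R \nu = K_1 R^2 / \sqrt{\nu} = K_0^{1/3} K_1^{2/3} R^{5/3}.
\end{equation}
For $n = \min\{ N, 1 + \lfloor \nu \rfloor \}$ we have $n \le 1 + \nu$ and $n^{-1/2} \le N^{-1/2} + \nu^{-1/2}$. Hence
$E_N \le 2 \mathcal{E}_N$.
\end{proof}

\begin{remark}
(i)~For a Lipschitzian approximation and $m = 1$ the method reduces to the usual one-level accelerated scheme
(cf.\ \cite{AuslenderTeboulle,DrusvyatskiyPaquette,Stonyakin}). In this case $e_1 = d_1$ and \eqref{eq:Inner} holds with
$W = L d_1^2$. One may thus take $\beta = L$, and Part~4 gives
$f(x_n) - f_* \le 2 L \| x_0 - x_* \|^2 / (n(n + 1))$ for all $n$. So the rate of \cite{Dolgopolik} is recovered with no
loss in the leading constant, and with the assumptions imposed only at points of $Q$.

\noindent(ii)~The budget need not be known in advance. If the method is run with $N = 1, 2, 4, \ldots$, then after $k$
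oracle calls the last completed run has $N \ge k/4$.
\end{remark}

\subsection{Building blocks of the hard instances}
\label{subsect:Blocks}

A \textit{method with $N$ calls} generates points $y_1, \ldots, y_{N + 1} \in X$. Each of them is a measurable function of
a random seed and of the answers of the oracle at the preceding points, and $y_{N + 1}$ is the output. The points need
not be feasible or bounded. The following standard argument reduces lower bounds to the construction of instances that
disclose their parameters one at a time.

\begin{lemma} \label{lem:Hiding}
Let $(F, \hd F)$ depend measurably on random elements $\zeta_1, \zeta_2, \ldots$, and let $\varepsilon > 0$. Suppose that
for each $s \le N + 1$ there are a set $\mathcal{T}_s \subseteq X$, depending on $\zeta$, and a map $O_s$ such that:
\begin{enumerate}
\item if $x \in \mathcal{T}_s$, then $(F(x), \hd F(x)) = O_s(x, \zeta_1, \ldots, \zeta_s)$ and
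$F(x) - \min F \ge \varepsilon$;

\item if $x$ is a measurable function of $\zeta_1, \ldots, \zeta_{s - 1}$, then
$\mathbb{P}(x \notin \mathcal{T}_s) \le 1/(2N + 2)$.
\end{enumerate}
Then for every method with $N$ calls there is a value of $\zeta$ for which $F(y_{N + 1}) - \min F \ge \varepsilon$ with
probability at least $1/2$.
\end{lemma}

\begin{proof}
Fix the seed and answer the $s$th call by $O_s$. The resulting point $y_s$ depends only on
$\zeta_1, \ldots, \zeta_{s - 1}$. With probability at least $1/2$ we have $y_s \in \mathcal{T}_s$ for all $s \le N + 1$.
On this event the run coincides, by induction, with the run for the true oracle. Fubini's theorem completes the proof.
\end{proof}

We now construct the main block. Fix integers $m, d \ge 1$ and let $Y = \R \times (\R^d)^m$ with the Euclidean norm. For
$\xi = (t, w^1, \ldots, w^m) \in Y$ put $\sigma = t / \sqrt{m}$. Given unit vectors $u_1, \ldots, u_m \in \R^d$, put
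$c_i = (m + 1 - i)/m$ and define the affine functions
\[
  \ell_i(\xi) = \langle u_i, w^i \rangle + c_i \sigma, \qquad
  \lambda_{i, v}(\xi) = \langle v, w^i \rangle + 4 - 2 \sigma,
\]
where $1 \le i \le m$ and $v \in \R^d$, $\| v \| \le 1$. Let $P$ be the maximum of all these functions. Their gradients
have norm at most $3$, so $P$ is $3$-Lipschitz. Also $P(0) = 4$.

The family $\{ \lambda_{i, v} \}$ does not depend on the vectors $u_i$. We hide $\ell_i$ by moving it into this family as
it becomes inactive. Put
\begin{gather*}
  \Delta_i = \ell_i - \lambda_{i, u_i} = (2 + c_i) \sigma - 4, \qquad s_i = P - \ell_i,
  \\
  \gamma = \frac{\max\{ \sigma, 1 \}}{2m}, \qquad \theta_i = \min\{ 1, s_i / \gamma \}^2.
\end{gather*}
Let $H(\xi)$ be the convex hull of the pairs $(\ell(\xi) - P(\xi), \nabla \ell)$, where $\ell$ runs over all
$\lambda_{i, v}$ and over the $m$ affine functions
\begin{equation} \label{eq:Moving}
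  \ell_i(\cdot) - \theta_i(\xi) \Delta_i(\cdot)
  = (1 - \theta_i(\xi)) \ell_i(\cdot) + \theta_i(\xi) \lambda_{i, u_i}(\cdot).
\end{equation}
Put $H^{\flat}(\xi) = \{ (a, v) \in H(\xi) \mid a \ge -m \}$. For $1 \le k \le m$ we call $\xi$ \textit{$k$-typical} if
$|\langle u_i, w^i \rangle| \le \| w^i \| / (32 m)$ for all $i \ge k$.

\begin{lemma} \label{lem:Block}
The block has the following properties.
\begin{enumerate}
\item $H$ and $H^{\flat}$ are consistent hypodifferential maps of $P$ on $Y$.

\item $H$ is $(100 m, 100 \sqrt{m})$-Lipschitz, and $H^{\flat}$ is $(100 m, 700 \sqrt{m})$-Lipschitz.

\item If $\xi$ is $k$-typical, then $P(\xi) \ge 0$, and $P(\xi)$, $H(\xi)$, $H^{\flat}(\xi)$ do not change when the
functions $\ell_i$ with $i > k$ are omitted from the construction.

\item For $\sigma \ge 0$ the point $\xi = \sigma (\sqrt{m}, -\frac{3}{2} u_1, \ldots, -\frac{3}{2} u_m)$ satisfies
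$P(\xi) \le 4 - \sigma/2$ and $\| \xi \| \le 2 \sigma \sqrt{m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We shall use twice that
\begin{equation} \label{eq:SmallSigma}
  \sigma \le 1 \quad \Longrightarrow \quad s_i \ge -\Delta_i \ge 1 \ge \gamma, \quad \theta_i = 1.
\end{equation}

\textbf{Part 1.} Both sets are convex and compact, and the functions \eqref{eq:Moving} are minorants of $P$. The
subdifferential $\partial P(\xi)$ is the convex hull of the gradients of those $\ell_i$ and $\lambda_{i, v}$ that are active
at $\xi$. If $\ell_i$ is active, then $\theta_i(\xi) = 0$. Hence both sets contain $\{ 0 \} \times \partial P(\xi)$, and
Remark~\ref{rmrk:Criterion} applies.

\textbf{Part 2.} For $H$ it suffices to estimate the Lipschitz constants of each generating pair, as one can use the same
convex coefficients at two different points. The pair generated by $\lambda_{i, v}$ has a $6$-Lipschitz first component and
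a constant second component. The pair generated by \eqref{eq:Moving} is
\[
  \big( -s_i(\xi) - \theta_i(\xi) \Delta_i(\xi), \ \nabla \ell_i - \theta_i(\xi) \nabla \Delta_i \big).
\]
Here $s_i$ is $6$-Lipschitz, $\gamma$ is $1$-Lipschitz, and $\| \nabla \Delta_i \| \le 3 / \sqrt{m}$. The function
$\theta_i$ is locally Lipschitz, and $\nabla \theta_i = 0$ almost everywhere on $\{ \theta_i = 1 \}$. On the open set
$\{ \theta_i < 1 \}$ we have $\sigma > 1$ by \eqref{eq:SmallSigma}, so $s_i < \gamma = \sigma/(2m)$ and
$|\Delta_i| \le 3 \sigma$. Almost everywhere on this set
\[
  \| \nabla \theta_i \| \le 2 \, \frac{\| \nabla s_i \| + \| \nabla \gamma \|}{\gamma} \le \frac{28 m}{\sigma}.
\]
Thus the two components are Lipschitz with constants $9 + 84 m$ and $84 \sqrt{m}$, which proves the claim for $H$.

Now let $(a, v) \in H^{\flat}(\xi)$ and $r = \| \xi - \xi' \|$. Choose $(a', v') \in H(\xi')$ with $|a - a'| \le 100 m r$ and
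$\| v - v' \| \le 100 \sqrt{m} \, r$. If $a' \ge -m$, we are done. Otherwise take $g \in \partial P(\xi')$ and put
$\eta = (|a'| - m)/|a'| \le 100 r$. The pair $(1 - \eta)(a', v') + \eta (0, g) = (-m, v'')$ lies in $H^{\flat}(\xi')$. It
satisfies $|a + m| \le |a - a'|$ and $\| v'' - v' \| \le 6 \eta \le 600 r$.

\textbf{Part 3.} It is enough to show that $P(\xi) \ge 0$ and $s_i \ge \gamma$ for all $i > k$. Then these $\ell_i$ are
inactive, and the corresponding functions \eqref{eq:Moving} belong to the family $\{ \lambda_{i, v} \}$. For $\sigma \le 1$
both claims follow from $P \ge 4 - 2 \sigma$ and \eqref{eq:SmallSigma}.

Let $\sigma > 1$. If $\| w^k \| \ge 8 \sigma$, then $P(\xi) \ge \| w^k \| - 2 \sigma \ge 6 \sigma$. Otherwise
$\ell_k(\xi) \ge c_k \sigma - \sigma/(4m)$. In both cases
\[
  P(\xi) \ge c_k \sigma - \sigma/(4m) > 0.
\]
Let $i > k$. If $\| w^i \| < 8 \sigma$, then $\ell_i(\xi) \le c_i \sigma + \sigma/(4m)$, and so
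$s_i \ge \sigma/(2m) = \gamma$. If $\| w^i \| \ge 8 \sigma$, then
$s_i \ge \frac{31}{32} \| w^i \| - 3 \sigma \ge \gamma$.

\textbf{Part 4.} At the given point $\ell_i \le -\sigma/2$, $\lambda_{i, v} \le 4 - \sigma/2$, and
$\| \xi \|^2 = \frac{13}{4} m \sigma^2$.
\end{proof}

Below, the vectors $u_i$ are independent and uniformly distributed on the unit sphere. Then
$\mathbb{E} \langle u_i, w \rangle^2 = \| w \|^2 / d$. So if $\xi$ is independent of $(u_k, \ldots, u_m)$, Chebyshev's
inequality gives
\begin{equation} \label{eq:Typical}
  \mathbb{P}(\xi \text{ is not $k$-typical}) \le 1024 \, m^3 / d.
\end{equation}

The blocks will be joined by a smooth maximum whose gradient is sparse and Lipschitz continuous from $\ell_2$ to
$\ell_1$. Up to scaling, this gradient is the $1.5$-entmax map of \cite{Peters}. For
$t = (t_0, \ldots, t_n) \in \R^{n + 1}$ let
\[
  S(t) = \max\Big\{ \sum_{j = 0}^n \Big( \mu_j t_j - \frac{2}{3} \mu_j^{3/2} \Big) \Bigm|
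  \mu_j \ge 0, \ \sum_{j = 0}^n \mu_j = 1 \Big\}.
\]
The maximizer $\mu(t)$ is unique. Hence $S$ is convex, nondecreasing, and differentiable, with $\nabla S = \mu$. Testing
the vertices of the simplex shows that $S(t) \ge \max_j t_j - 2/3$.

\begin{lemma} \label{lem:SmoothMax}
One has $\| \mu(t) - \mu(t') \|_1 \le 4 \| t - t' \|_2$. If $t_i \le \max_j t_j - 1$, then $\mu_i(t) = 0$, and deleting
such coordinates changes neither $S(t)$ nor the remaining weights.
\end{lemma}

\begin{proof}
The optimality conditions give $\mu_j(t) = (t_j - b)_+^2$ for some $b \in \R$. Since $\mu_j \le 1$, we have
$b \ge \max_j t_j - 1$, which yields the second claim. Let $\mu'$ and $b'$ correspond to $t'$, and assume by symmetry that
$b \ge b'$. Then $\sqrt{\mu_j} - \sqrt{\mu'_j} \le |t_j - t'_j|$, and therefore
\[
  \| \mu - \mu' \|_1 = 2 \sum_j (\mu_j - \mu'_j)_+ \le 4 \sum_j \sqrt{\mu_j} \, |t_j - t'_j| \le 4 \| t - t' \|_2.
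  \qedhere
\]
\end{proof}

\subsection{Lower complexity bounds}
\label{subsect:Lower}

By an \textit{instance} we mean a continuous convex function $f$ that attains its minimum over $X$ in $\mathbb{B}_R$,
together with a hypodifferential map that is consistent on $X$. The next theorem thus applies to $x_0 = 0$ and any
feasible set $Q \supseteq \mathbb{B}_R$, including $Q = X$.

\begin{theorem} \label{thm:Lower}
There is an absolute constant $c > 0$ with the following property. Let $N \ge 1$ and $R > 0$, and let the dimension of
$X$ be infinite or sufficiently large in terms of $N$. Fix any method with $N$ calls.
\begin{enumerate}
\item For all $K_0, K_1 \ge 0$ there is an instance such that $\hd f$ is $(K_0, K_1)$-Lipschitz on $X$ and
$f(y_{N + 1}) - f_* \ge c \, \mathcal{E}_N$ with probability at least $1/2$.

\item For every $L \ge 0$ and every modulus $\omega$ there is an instance such that $\hd f$ is an
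$(L, 0, \omega)$-approximation on $X$ and $f(y_{N + 1}) - f_* \ge c \, (L R^2 N^{-2} + \omega(\rho_N))$ with probability
at least $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to find, for each nonzero summand in these bounds, an instance on which the error is at least a constant
times that summand. We construct normalized functions $F$ and then put
\[
  f(x) = G F(x / \varkappa), \qquad
  \hd f(x) = \{ (G a, G v / \varkappa) \mid (a, v) \in \hd F(x / \varkappa) \}.
\]
This multiplies errors by $G$ and distances by $\varkappa$. It turns Lipschitz constants $(k_0, k_1)$ into
$(G k_0 / \varkappa, G k_1 / \varkappa^2)$ and a modulus $\omega_0$ into $G \omega_0(\cdot / \varkappa)$. The sign
$\gtrsim$ hides positive absolute constants.

\textbf{1. One block.} Let $m = N + 1$ and restrict the block to $\sigma = 10$. That is, put
$F(w) = P(10 \sqrt{m}, w)$, and obtain $\hd F$ from $H$ by deleting the $t$-coordinate of all gradients. We identify
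$(\R^d)^m$ with a subspace of $X$ and extend $F$ and $\hd F$ by orthogonal projection. The argument of Part~1 of
Lemma~\ref{lem:Block} shows that $\hd F$ is a consistent hypodifferential map. Each $\Delta_i$ is now a constant in
$[16, 26]$, so the gradients of the functions \eqref{eq:Moving} do not move, and $\hd F$ is $(100 m, 0)$-Lipschitz.

By Lemma~\ref{lem:Block}, $\inf F \le -1$. Since $F(w) \ge \| w^i \| - 16$ for all $i$, the minimum is attained at a point
of norm at most $15 \sqrt{m}$. Take $\zeta_s = u_s$ and let $\mathcal{T}_s$ be the set of $s$-typical points. By
Lemma~\ref{lem:Block} and \eqref{eq:Typical}, Lemma~\ref{lem:Hiding} applies with $\varepsilon = 1$ when $d$ is large. The
choice $\varkappa = R / (15 \sqrt{m})$, $G = K_0 \varkappa / (100 m)$ gives a $(K_0, 0)$-Lipschitz instance with error
\begin{equation} \label{eq:LowerOne}
  G \gtrsim K_0 R / N^{3/2}.
\end{equation}

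The map $\hd F$ is also a $(0, 0, \omega_0)$-approximation with $\omega_0(r) = 26 \min\{ 1, m^2 r^2 \}$. Indeed, in the
notation of Definition~\ref{def:Approx}, let $\ell$ be an affine piece of $F$ that is active at $x'$. Then
$F(x') \le (1 - \alpha) F(x) + \alpha \ell(z)$. If $\ell = \lambda_{i, v}$, then $\ell \le M_y$. If $\ell = \ell_i$, then
$s_i(y) \le 2r$, because $F$ and $\ell_i$ are $1$-Lipschitz in $w$. As $\gamma = 5/m$, we get
$\ell \le M_y + 26 \, \theta_i(y) \le M_y + \omega_0(r)$.

With the same $\varkappa$ as before, $m \le 2N$ implies
$\omega_0(t / \varkappa) \le 46800 \min\{ 1, t^2 / \rho_N^2 \}$. By \eqref{eq:Modulus}, the choice
$G = \omega(\rho_N) / 46800$ gives a $(0, 0, \omega)$-approximation with error
\begin{equation} \label{eq:LowerOmega}
  G \gtrsim \omega(\rho_N).
\end{equation}

\textbf{2. A chain of blocks.} Let $n, m \le N + 1$ and $nm \ge N + 1$. Take blocks $(P_j, H_j^{\flat})$,
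$j = 1, \ldots, n$, with vectors $u_{j, 1}, \ldots, u_{j, m}$, and linear isometries $U_j \colon Y \to X$ with mutually
orthogonal ranges. Put $R_1 = 64 n^{3/2} \sqrt{m}$ and
\[
  h(x) = \max_{\| v \| \le 4} \Big( \langle v, x \rangle - R_1 \| v \| - \frac{1}{2} \| v \|^2 \Big).
\]
This function will make distant queries useless. It is convex, nonnegative, and zero on $\mathbb{B}_{R_1}$, and
$h(x) \ge 4 \| x \| - 4 R_1 - 8$. Being the conjugate of a $1$-strongly convex function with domain $\mathbb{B}_4$, it has a
$1$-Lipschitz gradient of norm at most $4$. Define
\[
  t_0(x) = h(x) - 12 n, \qquad t_j(x) = P_j(U_j^* x) - 6 j, \qquad F(x) = S(t(x)).
\]
With $\mu = \mu(t(x))$, let $\hd F(x)$ consist of all pairs
\begin{equation} \label{eq:ChainHypodiff}
  \mu_0 \, (0, \nabla h(x)) + \sum_{j = 1}^n \mu_j \, (a_j, U_j v_j), \qquad (a_j, v_j) \in H_j^{\flat}(U_j^* x).
\end{equation}
This set is convex and compact. Its elements define minorants of $F$, because
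$F(z) \ge F(x) + \sum_j \mu_j (t_j(z) - t_j(x))$. By the chain rule it contains $\{ 0 \} \times \partial F(x)$. So it is a
consistent hypodifferential.

Let $r = \| x - y \|$. Orthogonality of the ranges gives $\| t(x) - t(y) \|_2^2 \le 16 r^2 + 9 r^2$. By
Lemma~\ref{lem:SmoothMax} the weights change by at most $20 r$ in the $\ell_1$ norm. The pairs they multiply in
\eqref{eq:ChainHypodiff} have components bounded by $m$ and by $4$. Together with Lemma~\ref{lem:Block}, this shows that
$\hd F$ is $(120 m, 780 \sqrt{m})$-Lipschitz.

We have $F \ge t_0 - 2/3 \ge -12 n - 2/3$ everywhere. Let $\xi_j$ be the point from the last statement of
Lemma~\ref{lem:Block} for the $j$th block and $\sigma = 32 n$. The point $\sum_j U_j \xi_j$ lies in $\mathbb{B}_{R_1}$. At
this point $t_0 = -12 n$ and $t_j \le -12 n - 6$ for $j \ge 1$, so $\mu_0 = 1$. Hence it is a minimizer, and
$\min F = -12 n - 2/3$.

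\textbf{3. Each call discloses one vector.} Let all $u_{j, k}$ be independent and uniform. Independently of them, let
$(U_1, \ldots, U_n)$ be a uniformly distributed linear isometry from $Y^n$ into a fixed subspace of $X$ of finite dimension
$D$. For $s = (j - 1) m + k$ with $1 \le k \le m$, let $\zeta_s = u_{j, k}$ if $k > 1$, and $\zeta_s = (U_j, u_{j, 1})$ if
$k = 1$. Put $R_2 = 4 R_1 + 12 n + 9$. Let $\mathcal{T}_s$ consist of all $x$ with $\| x \| \ge R_2$ and all $x$ such that
\begin{equation} \label{eq:ChainTypical}
  U_j^* x \text{ is $k$-typical for the $j$th block}, \qquad \| U_i^* x \| \le 1/3 \quad \forall i > j.
\end{equation}

If $\| x \| \ge R_2$, then $t_0(x) \ge 3 \| x \| + 1$ and $t_i(x) \le 3 \| x \|$ for $i \ge 1$. So $\mu_0 = 1$, the answer
does not depend on $\zeta$, and $F(x) \ge 0$. If \eqref{eq:ChainTypical} holds, then $t_j(x) \ge -6j$, while
$t_i(x) \le 5 - 6i \le t_j(x) - 1$ for $i > j$. By Lemmas~\ref{lem:SmoothMax} and \ref{lem:Block}, the answer does not change
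if we omit the blocks $i > j$ and the pieces $\ell_i$, $i > k$, of the $j$th block. It is thus determined by
$x, \zeta_1, \ldots, \zeta_s$. Moreover, $F(x) \ge -6n - 2/3$. This verifies the first condition of Lemma~\ref{lem:Hiding}
with $\varepsilon = 6n$.

Now let $x$ be a function of $\zeta_1, \ldots, \zeta_{s - 1}$. The point $U_j^* x$ is independent of
$(u_{j, k}, \ldots, u_{j, m})$, so \eqref{eq:Typical} applies to it. Given $\zeta_1, \ldots, \zeta_s$, each column of $U_i$,
$i > j$, is uniform on the unit sphere of a subspace of dimension at least $D - n \dim Y$. By Markov's inequality,
\[
  \mathbb{P}(x \notin \mathcal{T}_s) \le \frac{1024 \, m^3}{d} + \frac{9 n R_2^2 \dim Y}{D - n \dim Y}.
\]
Choosing first $d$ and then $D$ large in terms of $N$ verifies the second condition.

Put $\varkappa = R / R_1$ and $G = \min\{ K_0 \varkappa / (120 m), K_1 \varkappa^2 / (780 \sqrt{m}) \}$. We obtain a
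$(K_0, K_1)$-Lipschitz instance with error
\begin{equation} \label{eq:LowerChain}
  6 n G \gtrsim (nm)^{-3/2} \min\{ K_0 R n, \ K_1 R^2 / \sqrt{n} \}.
\end{equation}

\textbf{4. A chain of affine functions.} The classical lower bound for smooth functions follows from the same
construction. Repeat Parts~2 and 3 with $n = N + 1$, $m = 1$, $Y = \R$, $P_j(\xi) = 1 + \xi$,
$H_j^{\flat} \equiv \{ (0, 1) \}$, $\xi_j = -13 n$, and $\zeta_j = U_j$. Replace \eqref{eq:ChainTypical} by the condition
$|U_i^* x| \le 1/3$ for all $i \ge j$. The inequalities for $t_j$ and $t_i$ remain valid, and the probability is estimated
by conditioning on $U_1, \ldots, U_{j - 1}$. Now $\hd F = \{ (0, \nabla F) \}$, and $\nabla F$ is Lipschitz with constant
$1 + 20 \cdot 4 = 81$. For $\varkappa = R / R_1$ and $G = K_1 \varkappa^2 / 81$ the gradient of $f$ is $K_1$-Lipschitz. The
map $\hd f$ is therefore both $(0, K_1)$-Lipschitz and a $(K_1, 0, 0)$-approximation, and the error is
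\begin{equation} \label{eq:LowerSmooth}
  6 n G \gtrsim K_1 R^2 / N^2.
\end{equation}

\textbf{5. Conclusion.} The second statement follows from \eqref{eq:LowerOmega} and from \eqref{eq:LowerSmooth} with $L$ in
place of $K_1$. For the first, \eqref{eq:LowerOne} and \eqref{eq:LowerSmooth} account for two summands of
$\mathcal{E}_N$. It remains to treat the summand $K_0^{1/3} K_1^{2/3} R^{5/3} N^{-3/2}$ for $K_0, K_1 > 0$. Let $\nu$ be as in
\eqref{eq:Nu}. If $\nu < 1$ or $\nu > N$, then by \eqref{eq:Nu} this summand does not exceed one of the other two. If
$1 \le \nu \le N$, take $n = \lceil \nu \rceil$ and $m = \lceil (N + 1)/n \rceil$. Then $\nu \le n \le 2 \nu$ and
$N + 1 \le nm \le 2N$, so \eqref{eq:LowerChain} and \eqref{eq:Nu} give the required bound.
\end{proof}

Theorem~\ref{thm:Lower} and Corollary~\ref{crlr:Rates} together yield the following result. It is understood for all
Hilbert spaces at once, and for the expected error in the case of randomized methods.

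\begin{corollary}
For consistent hypodifferential maps that are $K$-Lipschitz continuous in the Pompeiu--Hausdorff metric, the optimal
worst-case error after $N$ oracle calls is, up to absolute constants,
\[
  K \left( \frac{R + R^{5/3}}{N^{3/2}} + \frac{R^2}{N^2} \right).
\]
For consistent $(L, 0, \omega)$-approximations with $\omega(t) = t^p$, $0 < p \le 2$, the rate $\mathcal{O}(1/N^2)$ is
attainable if and only if $p \ge 4/3$.
\end{corollary}

\begin{remark}
Without consistency, Lipschitz continuity gives no bound in terms of $K_0$, $K_1$, $R$, and $N$ when $K_0 > 0$. Take the
smooth functions $f$ from Part~4 of the proof with an arbitrarily large $G$. Let $\Gamma$ and $\Lambda$ be common bounds for
the norm and the Lipschitz constant of their gradients. For $\eta > 0$ the set
\[
  \hd f(x) = \co\big( \{ (0, \nabla f(x)) \} \cup (\{ -\eta \} \times \mathbb{B}_{2 \Gamma}) \big)
\]
is a hypodifferential and carries no more information than $\nabla f(x)$. The set $\hd f(y)$ contains
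$(-\theta \eta, \nabla f(x))$ for $\theta = \min\{ 1, \| \nabla f(x) - \nabla f(y) \| / \Gamma \}$. So the map is
$(\eta \Lambda / \Gamma, 0)$-Lipschitz, with $\eta$ as small as we please, while the lower bound on the error is still
$6nG$.
\end{remark}

\section{Conclusions}

Acceleration of hypodifferential descent does not require a quadratically accurate model. Condition \eqref{eq:Approx}
covers Lipschitzian approximations, Lipschitz continuous hypodifferentials, and max-functions with inexact gaps, and one
method handles all of them. For consistent Lipschitz continuous hypodifferentials the optimal rate is $N^{-3/2}$, and its
dependence on the Lipschitz constants and on the distance to a solution is given by \eqref{eq:LipschitzRate}. Thus two
properties that are equivalent for gradients of convex functions have different complexities for hypodifferentials.

We have proved that \eqref{eq:GeneralRate} is optimal when $\omega$ is linear or $K = 0$, and we make no such claim in the
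remaining cases. The numerical constants have not been optimized. The method uses $L$, $K$, $\omega$, and, when
$\omega \ne 0$, the bound $R$. It would be of interest to attain the same rates without knowing these parameters.

\end{document}
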